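\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs,bm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exam}{Example}
\newcommand{\B}{B^{\mathrm{DS}}}
\newcommand{\dH}{d_{\mathrm H}}

\begin{document}
\title{On the Read Coverage of Error-Correcting Codes for the
$t$-Deletion $s$-Substitution Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Levenshtein's reconstruction problem, the number of distinct reads
needed to identify a codeword is governed by the read coverage of the
code, that is, the largest intersection of two of its error balls. When
the channel makes only deletions or only substitutions, each error that
the code corrects divides the worst-case read coverage by a factor of
order $n$, the code length. In this work, we ask what the correction of
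substitutions is worth when the channel makes $t$ deletions and at most
$s$ substitutions. For fixed $t$, $s$ and alphabet size, and for every
fixed requirement on the combinations of deletions and substitutions
that the code corrects, we determine the order of the largest possible
read coverage. If the code is required to correct $\ell-1<t$ deletions,
this order is $n^{\min\{t+2s-\ell,\;t+s-\lceil\ell/2\rceil\}}$, whatever
fixed number of substitutions it must correct in addition. We find the
leading coefficient when $\ell\leq\min\{t,2s\}$ is even and the code
also corrects $\ell-2$ deletions together with one substitution, and for
single-deletion-correcting codes when $t\geq2$ and $s\geq1$. Finally, we
determine the order for codes without long periodic substrings, for
which the correction of substitutions can lower the exponent.
\end{abstract}

\begin{IEEEkeywords}
Sequence reconstruction, read coverage, deletion, substitution, periodic
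substring.
\end{IEEEkeywords}

\section{Introduction}

In the sequence reconstruction problem, a codeword of a code
$\mathscr C$ is sent through a noisy channel several times, and the
receiver must recover it from the distinct outputs, called \emph{reads}.
Recovery is guaranteed exactly when the number of reads exceeds the
\emph{read coverage} of $\mathscr C$, which is the largest number of
reads that two different codewords have in common. Error correction and
repeated reading are thus two resources for the same task, and one would
like to know the rate at which they can be exchanged.

For channels with one type of error, this rate is well understood.
Levenshtein \cite{Lev01}, who introduced the problem, solved it for
substitutions at every minimum distance and for deletions without
coding. Gabrys and Yaakobi \cite{GY18} treated binary
single-deletion-correcting codes, and Wang \emph{et al.} \cite{WLF26}
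treated long codes of this kind over larger alphabets. Pham \emph{et
al.} \cite{PGK} proved that the largest read coverage of a binary
$(\ell-1)$-deletion-correcting code for the $t$-deletion channel is
asymptotic to $\binom{2\ell}{\ell}n^{t-\ell}/(t-\ell)!$, and Sun and Ge
\cite{SG26} extended this to every alphabet. Insertions were settled by
Sala \emph{et al.} \cite{Sala17}. In all of these results, each
corrected error lowers the exponent of $n$ by one.

For mixed errors, the results known to us concern channels with a single
insertion or deletion. Abu-Sini and Yaakobi \cite{AY21} studied one
insertion and one substitution, where two balls can already meet in
quadratically many sequences. Song, Cai and Quek \cite{SCQ25} gave a
tight linear bound for one deletion and one substitution, assuming
Hamming distance $d\geq2$. For the same channel, a binary code that
corrects one error of either type has bounded read coverage; see Li
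\emph{et al.} \cite{LSG26} and the references therein. The work closest
to ours is \cite{SCQ26}, where Song, Cai and Quek proved the bound
$(q^2-1)n^2-(3q^2+5q-5)n+O_q(1)$ for $q$-ary sequences with $d\geq2$
under one deletion and two substitutions. Their proof separates the
cases $d=2,3,4$ and $d\geq5$, and tabulates the Hamming distances
between the subsequences of the two sequences. Every case ends in a
quadratic bound, even though a code with $d\geq5$ corrects two
substitutions. This raises the following question. \emph{When does a
large Hamming distance, between the codewords or between their
subsequences, lower the order of the read coverage?}

In this work, we answer this question for the $t$-deletion
$s$-substitution channel, with all parameters other than $n$ fixed. We
prescribe, for each $a$, a lower bound on the Hamming distance that
remains after $a$ deletions from each codeword, and we find the order of
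the largest read coverage (Theorem~\ref{thm-order}). Suppose that the
code is required to correct $\ell-1<t$ deletions. Then the order is
\[
n^{t+s-\ell+\min\{s,\lfloor\ell/2\rfloor\}},
\]
and the prescribed Hamming distances have no effect on it. In
particular, for $\ell\leq\min\{t,2s\}$, a code that corrects any
$\ell-1$ errors may have read coverage of order
$n^{t+s-\lceil\ell/2\rceil}$, so it takes two corrected errors to save
one power of $n$. The reason is that two deletions in an alternating
substring can imitate a substitution at any position of that substring.
We find the leading coefficient for even $\ell\leq\min\{t,2s\}$,
provided that $\ell=2$ or that the code also corrects $\ell-2$ deletions
together with one substitution (Theorem~\ref{thm-coef}). We also find
the order when long periodic substrings are forbidden, and there the
Hamming distances do matter (Theorem~\ref{thm-lim}). As an application,
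for $t\geq2$ and $s\geq1$, each of Levenshtein's binary
single-edit-correcting codes needs the same order of reads as the
uncoded space (Corollary~\ref{cor-lev}).

We do not determine the leading coefficient outside the range just
described, and we do not study lower-order terms such as the linear term
in \cite{SCQ26}.

Section II states the results and develops a decomposition of the
intersection of two error balls. Section III proves
Theorems~\ref{thm-order} and~\ref{thm-lim}. Section IV proves
Theorem~\ref{thm-coef} and Corollary~\ref{cor-lev}, using three claims
that are proved in Appendix~A.

\section{Preliminaries}

We write $[i,j]=\{i,\ldots,j\}$, $[n]=[1,n]$ and
$\Sigma_q=\{0,\ldots,q-1\}$, where $q\geq2$. A sequence $\bm x$ has
length $|\bm x|$ and symbols $x_i$, and $x_{[i,j]}=x_i\cdots x_j$ is a
\emph{substring}. Products and powers of sequences, and products of sets
of sequences, denote concatenation. We say that $\bm x$ has
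\emph{period} $p$ if $x_i=x_{i+p}$ for all $i\in[|\bm x|-p]$; the period
need not be minimal. A nonconstant sequence with period $2$ is
\emph{alternating}. A \emph{flip} in an alternating sequence replaces
one of its symbols by the other symbol that occurs in it.

Let $\B_{t,s}(\bm x)$ be the set of sequences within Hamming distance
$s$ of some subsequence of $\bm x$ of length $|\bm x|-t$. Put
$\B_{t,s}(\bm x,\bm x')=\B_{t,s}(\bm x)\cap\B_{t,s}(\bm x')$. The read
coverage $\nu(\mathscr C;\B_{t,s})$ is the maximum of
$|\B_{t,s}(\bm x,\bm x')|$ over distinct $\bm x,\bm x'\in\mathscr C$.
For $\bm x,\bm x'\in\Sigma_q^n$, define
\[
d_a(\bm x,\bm x')=\min\{\dH(\bm y,\bm y'):
\bm y\in\B_{a,0}(\bm x),\ \bm y'\in\B_{a,0}(\bm x')\}.
\]
Thus $d_0$ is the Hamming distance $\dH$, and the least $a$ with $d_a=0$
is the Levenshtein distance. A code corrects $a$ deletions together with
$b$ substitutions if and only if $d_a>2b$ for all pairs of distinct
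codewords. If $d_a>0$, then $d_{a+1}<d_a$, because a mismatched position
can be deleted from both subsequences.

Accordingly, a \emph{profile} is a tuple of integers
$\bm m=(m_0,\ldots,m_\ell)$ with $\ell\geq1$ and
$m_0>m_1>\cdots>m_\ell=0$. We put $m_a=0$ for $a>\ell$. A pair
$\bm x,\bm x'$ \emph{satisfies} $\bm m$ if $d_a(\bm x,\bm x')\geq m_a$
for all $a$. For instance, correcting $\ell-1$ deletions corresponds to
$m_a=\ell-a$. Correcting any $\ell-1$ deletions and substitutions in
total corresponds to $m_a=2(\ell-a)-1$ for $a<\ell$.

Throughout, $q$, $t$, $s$ and $\bm m$ are fixed, and implied constants
depend only on them. We study
\[
N(n,\bm m)=\max\{|\B_{t,s}(\bm x,\bm x')|:
\bm x,\bm x'\in\Sigma_q^n\text{ satisfy }\bm m\},
\]
the largest read coverage of a code whose pairs all satisfy $\bm m$. Let
\begin{align*}
A&=\{a\in[0,\min\{t,\ell\}]:m_a\leq2s\},\\
\psi(a,\mu)&=\min\{t+2s-a-\mu,\ t+s-\lceil a/2\rceil-\lceil\mu/2\rceil\}.
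\end{align*}

\begin{thm}\label{thm-order}
Let $t,s\geq0$. If $A=\emptyset$, then $N(n,\bm m)=0$. Otherwise,
\[
N(n,\bm m)=\Theta(n^e),\qquad e=\max_{a\in A}\psi(a,m_a).
\]
If $\ell\leq t$, then $e=\min\{t+2s-\ell,\ t+s-\lceil\ell/2\rceil\}$,
independently of $m_0,\ldots,m_{\ell-1}$.
\end{thm}

For $k\geq1$ with $t\geq2k$ and $s\geq k$, and with $0^0=1$, let
\begin{equation}\label{eq-gamma}
\gamma_k=\frac1{(t-2k)!}\sum_{\substack{i,j\geq k\\ i+j\leq s+k}}
\frac{(q-2)^{s+k-i-j}}{2^{i+j}\,i!\,j!\,(s+k-i-j)!},
\qquad
\gamma^*=\frac{2(q-1)^{s-1}}{t!\,(s-1)!}.
\end{equation}

\begin{thm}\label{thm-coef}
Suppose $\ell=2k\leq t$ and $s\geq k$. In each of the following cases,
$N(n,\bm m)=\gamma n^{t+s-k}+O(n^{t+s-k-1})$.
\begin{enumerate}
\item[1)] If $m_{\ell-2}\geq3$, then $\gamma=\gamma_k$.
\item[2)] If $\bm m=(2,1,0)$, then $\gamma=\max\{\gamma_1,\gamma^*\}$
for $q=2$, and $\gamma=\gamma_1+\gamma^*$ for $q\geq3$.
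\end{enumerate}
\end{thm}

For $t\geq2$ and $s\geq1$, the two cases together cover
single-deletion-correcting codes with any prescribed minimum Hamming
distance.

A sequence is \emph{$\Lambda$-limited} if none of its substrings of
length greater than $\Lambda$ has a period in $[t]$. This constraint was
used by Chee \emph{et al.} \cite{Chee18}. By the union bound, it
excludes at most a fraction $nq^{t-\Lambda}$ of $\Sigma_q^n$. Define
$N_\Lambda(n,\bm m)$ in the same way as $N(n,\bm m)$, but with both
sequences $\Lambda$-limited. Note that $N_n(n,\bm m)=N(n,\bm m)$.

\begin{thm}\label{thm-lim}
Suppose $A\neq\emptyset$. There is a constant $\Lambda_0$ such that,
uniformly for $\Lambda_0\leq\Lambda\leq\sqrt n$,
\[
N_\Lambda(n,\bm m)=\Theta\Big(\max_{a\in A}\,
n^{t+s-a-\lceil m_a/2\rceil}\Lambda^{\epsilon_a}\Big),
\]
where $\epsilon_a=1$ if $a\geq2$ and $m_a$ is odd, and $\epsilon_a=0$
otherwise.
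\end{thm}

\begin{exam}
Let $t=s=4$, and consider the profiles $(4,3,2,1,0)$, $(7,5,3,1,0)$ and
$(8,6,4,2,0)$. For all three, $N(n,\bm m)$ has order $n^6$. In the range
of Theorem~\ref{thm-lim}, the orders of $N_\Lambda(n,\bm m)$ are $n^6$,
$n^4\Lambda$ and $n^4$, respectively.
\end{exam}

Levenshtein \cite{Lev66} proved that each of the codes
$\mathscr L_c=\{\bm x\in\Sigma_2^n:\sum_iix_i\equiv c\pmod{2n}\}$
corrects one deletion or one substitution. These codes attain the
leading term of Theorem~\ref{thm-coef}.

\begin{cor}\label{cor-lev}
Let $t\geq2$ and $s\geq1$. For every $c$,
\[
\nu(\mathscr L_c;\B_{t,s})=
\frac{1-2^{-s}}{(t-2)!\,(s+1)!}\,n^{t+s-1}+O(n^{t+s-3/2}),
\]
whereas the subcode of $\lfloor\sqrt n\rfloor$-limited codewords has
read coverage $O(n^{t+s-2})$.
\end{cor}

For comparison, $\Sigma_2^n$ has profile $(1,0)$, so its read coverage
also has order $n^{t+s-1}$.

To prove the upper bounds, we write $\B_{t,s}(\bm x,\bm x')$ as a
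bounded union of products of simple sets and estimate each factor. The
next two subsections provide these tools, and the third collects two
facts needed for the lower bounds.

\subsection{Decomposition of the intersection of error balls}

As in \cite{PGK,SG26}, we allow sequences of different lengths for the
sake of induction. An \emph{instance} is a tuple
$I=(\bm y,\tau,\sigma;\bm y',\tau',\sigma')$ of two sequences and four
nonnegative integers with $|\bm y|-\tau=|\bm y'|-\tau'=L\geq0$. Its
\emph{length} is $L$, its \emph{weight} is
$\tau+\sigma+\tau'+\sigma'$, and
\[
E(I)=\B_{\tau,\sigma}(\bm y)\cap\B_{\tau',\sigma'}(\bm y').
\]
All instances below have weight at most $2t+2s$. We call $I$
\emph{periodic} if one of $\bm y,\bm y'$ is both a prefix and a suffix
of the other; this includes $\bm y=\bm y'$. We call $I$ \emph{short} if
it is not periodic and $L\leq1$.

A \emph{splitting} of $I$ is a list of instances
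$I_i=(\bm y_i,\tau_i,\sigma_i;\bm y'_i,\tau'_i,\sigma'_i)$, $i\in[r]$,
called \emph{pieces}, such that $\bm y=\bm y_1\cdots\bm y_r$,
$\bm y'=\bm y'_1\cdots\bm y'_r$, and the four integer parameters of the
pieces add up to those of $I$. Its \emph{product} is
$E(I_1)\cdots E(I_r)$, which is a subset of $E(I)$.

\emph{Observation 1}: Fix lengths $L_1+\cdots+L_r=L$. Then $E(I)$ is the
union of the products of the splittings whose pieces have these lengths.
Indeed, given a read, we fix how it arises from $\bm y$ and from
$\bm y'$, cut it into parts of these lengths, and cut $\bm y$ and
$\bm y'$ accordingly. Such a splitting is determined by the integer
parameters of its pieces. So there are at most $r^\omega$ of them, where
$\omega$ is the weight of $I$.

For deletion balls, it is known that a common prefix and a common suffix
can be split off (see \cite[Lemma 9]{WLF26}). The following lemma plays
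that role for mixed errors.

\begin{lem}\label{lem-dec}
For every instance $I$, the set $E(I)$ is the union of the products of
$O(1)$ splittings, each of which has $O(1)$ pieces, all of them short or
periodic.
\end{lem}
\begin{IEEEproof}
We use induction on the weight $\omega$, discarding empty products. If
$\omega=0$ and $E(I)\neq\emptyset$, then $\bm y=\bm y'$. If $L\leq1$,
there is nothing to prove. So let $\omega\geq1$ and $L\geq2$.

Let $p$ and $p'$ be the lengths of the longest common prefix and the
longest common suffix of $\bm y$ and $\bm y'$. Take as cut points $0$,
$L$, and all integers of $[0,L]$ within distance $\omega$ of $p$ or of
$L-p'$. Apply Observation~1 to the differences of consecutive cut
points. This gives $O(1)$ splittings with at most $4\omega+3$ pieces
each. The induction hypothesis applies to every piece of weight less
than $\omega$. It remains to show that, in a nonempty product, a piece
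of weight $\omega$ and length at least $2$ is periodic.

Let this piece lie between the cut points $\alpha$ and
$\beta\geq\alpha+2$. Every other piece has weight $0$, and so consists
of two equal sequences. Hence $\alpha\leq p$ and $\beta\geq L-p'$. None
of $\alpha+1,\ldots,\beta-1$ is a cut point, so
\[
\beta+\omega\leq p\qquad\text{and}\qquad L-\alpha+\omega\leq p'.
\]
The sequences of the piece are $y_{[\alpha+1,\beta+\tau]}$ and
$y'_{[\alpha+1,\beta+\tau']}$. By the first inequality, both lie in the
common prefix, where they start at the same position. By the second,
both lie in the common suffix, where they end at the same position.
Therefore the shorter one is a prefix and a suffix of the longer one.
\end{IEEEproof}

\subsection{Intersection of error balls of periodic sequences}

Let $I$ be periodic and, by symmetry, let $\delta=\tau-\tau'\geq0$. If
$\delta>0$, then $y_i=y'_i=y_{i+\delta}$ for all $i\leq|\bm y'|$. So
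$\bm y$ extends to a two-sided infinite sequence $Y$ with period
$\delta$. The least period $\pi$ of $Y$ divides $\delta$, and $\pi\geq2$
unless $\bm y$ is constant.

\begin{lem}\label{lem-per}
With this notation, let $f=\min\{\sigma,\sigma'\}$. Let $g=0$ if
$\delta=0$ or $\bm y$ is constant, and let
$g=\min\{\sigma'-f,\delta/\pi\}$ otherwise. Then
$|E(I)|=O\big((L+1)^{\tau'+f+g}\big)$.
\end{lem}
\begin{IEEEproof}
If $\delta=0$ or $\bm y$ is constant, then $E(I)=\B_{\tau',f}(\bm y')$
and the bound is clear. Otherwise,
$f+g=\min\{\sigma',\sigma+\delta/\pi\}$. Since
$E(I)\subseteq\B_{\tau',\sigma'}(\bm y')$, it suffices to prove the
bound with exponent $\tau'+\sigma+\delta/\pi$.

Let $\bm v\in E(I)$. There are nondecreasing maps $h:[0,L]\to[0,\tau]$
and $h':[0,L]\to[0,\tau']$ with $h(0)=h'(0)=0$, and sets
$S,S'\subseteq[L]$ with $|S|\leq\sigma$ and $|S'|\leq\sigma'$, such that
\[
v_i=Y_{i+h(i)}\quad(i\notin S),\qquad
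v_i=Y_{i+h'(i)}\quad(i\notin S').
\]
Mark $i\in[L]$ if $i\in S\cup S'$, or $h(i)>h(i-1)$, or
$h'(i)>h'(i-1)$. A \emph{gap} is a maximal interval of unmarked
positions that has length at least $\pi$. A \emph{cluster} is a maximal
interval of positions outside the gaps. There are $O(1)$ clusters, each
of length $O(1)$.

On a gap, $h$ and $h'$ are constant, and the two corresponding shifts of
$Y$ agree at $\pi$ consecutive positions. They therefore agree
everywhere, and so $h\equiv h'\pmod\pi$ on the gap. Let $C=[i,j]$ be a
cluster with $j<L$, and put $\Delta_C=h(j)-h(i-1)$ and
$\Delta'_C=h'(j)-h'(i-1)$. The position $j+1$ lies in a gap, and $i-1$
is $0$ or lies in a gap. Hence $\Delta_C\equiv\Delta'_C\pmod\pi$, and
\[
|S\cap C|+\frac{\Delta_C+(\pi-1)\Delta'_C}{\pi}
\]
is a nonnegative integer. Call $C$ \emph{active} if
$|S\cap C|+\Delta_C>0$; this integer is then at least $1$. Summing over
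$C$, we see that the number of active clusters is at most
\[
\sigma+\frac{\tau+(\pi-1)\tau'}{\pi}=\tau'+\sigma+\frac\delta\pi.
\]

The read $\bm v$ is determined by $h$, $S$ and the symbols $v_i$,
$i\in S$. All increments of $h$ and all elements of $S$ lie in active
clusters or in a cluster containing $L$. So there are $O(1)$
possibilities for $\bm v$ once the starting positions of the active
clusters are given.
\end{IEEEproof}

\subsection{Two observations on alternating sequences}

For $c\in\{0,1\}$, write $\bar c=1-c$.

\emph{Observation 2}: A sequence obtained from $(01)^\alpha$ by at most
$k$ flips is a subsequence of $(01)^{\alpha+k}$. Indeed, suppose there
are $j\leq k$ flips. Replacing each new symbol $\bar c$ by $c\bar cc$
gives $(01)^{\alpha+j}$.

\emph{Observation 3}: Fix some disjoint binary alternating substrings of
a sequence. A pattern of deletions and substitutions at distinct
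positions is \emph{sparse} if each error lies in one of these substrings
and is followed, within that substring, by two error-free positions.
Distinct sparse patterns give distinct outputs. To see this, consider
the first position at which two of them differ. The input there reads
$c\bar cc$. The output continues with $c$ if there is no error, with
$\bar cc$ if there is a deletion, and with $b\bar c$ if $c$ is replaced
by $b\neq c$. These possibilities exclude one another.

\section{Intersection of error balls of sequences with an arbitrary
profile}

In this section, we prove Theorems~\ref{thm-order} and~\ref{thm-lim}
from one upper bound and one construction, both of which involve the
parameter $\Lambda\leq n$.

\subsection{The upper bound}

Let $\bm x,\bm x'\in\Sigma_q^n$, and apply Lemma~\ref{lem-dec} to
$(\bm x,t,s;\bm x',t,s)$. Fix one of the resulting nonempty products. We
assign six integers to each piece $I_i$ as follows, where $g(I_i)$ is
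the number $g$ of Lemma~\ref{lem-per}, computed with the longer sequence
listed first.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{|l|c|c|c|c|c|c|}
\hline
I_i&a_i&a'_i&\mu_i&f_i&g_i&g'_i\\ \hline
\text{short}&\tau_i&\tau'_i&\sigma_i+\sigma'_i&0&0&0\\ \hline
\text{periodic, }\tau_i\geq\tau'_i&\tau_i-\tau'_i&0&0&
\min\{\sigma_i,\sigma'_i\}&g(I_i)&0\\ \hline
\text{periodic, }\tau_i<\tau'_i&0&\tau'_i-\tau_i&0&
\min\{\sigma_i,\sigma'_i\}&0&g(I_i)\\ \hline
\end{array}
\]
In every row, $\tau_i-a_i=\tau'_i-a'_i\geq0$ and
\begin{equation}\label{eq-local}
2g_i\leq a_i,\qquad 2g'_i\leq a'_i,\qquad
2f_i+g_i+g'_i+\mu_i\leq\sigma_i+\sigma'_i.
\end{equation}
The \emph{parameters} of the product are $a=\sum a_i=\sum a'_i\leq t$,
$\mu=\sum\mu_i$, $f=\sum f_i$ and $G=\sum(g_i+g'_i)$.

\begin{lem}\label{lem-up}
If $\bm x,\bm x'$ are $\Lambda$-limited and satisfy $\bm m$, then the
product has size $O(n^{t-a+f}\Lambda^G)$, and
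\begin{equation}\label{eq-global}
\mu\geq m_a,\qquad G\leq2\lfloor a/2\rfloor,\qquad 2f+G+\mu\leq2s.
\end{equation}
\end{lem}
\begin{IEEEproof}
In each piece, we can delete $a_i$ symbols from $\bm y_i$ and $a'_i$
symbols from $\bm y'_i$ so as to leave Hamming distance at most $\mu_i$.
For a short piece, this holds because $E(I_i)\neq\emptyset$. For a
periodic piece, we cut the longer sequence down to the shorter one.
Concatenation gives $\mu\geq d_a(\bm x,\bm x')\geq m_a$. The other two
inequalities follow by summing \eqref{eq-local}.

A short piece has $|E(I_i)|\leq q$. For a periodic piece,
Lemma~\ref{lem-per} gives
$|E(I_i)|=O(n^{\tau_i-a_i+f_i}\Lambda^{g_i+g'_i})$. Here we use that, if
$g_i+g'_i>0$, then the longer sequence of the piece has period
$|\tau_i-\tau'_i|\in[t]$ and hence length at most $\Lambda$. Multiplying
these bounds completes the proof.
\end{IEEEproof}

\subsection{The construction}

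Let $R=\ell+t+1$, $M=2\ell+m_0+2$ and $\bm w=(0^R1^R)^M$. The next lemma
shows that two copies of $\bm w$ enforce the profile, whatever surrounds
them.

\begin{lem}\label{lem-marker}
Let $a\in[0,\ell]$. Suppose
$\bm x=\bm u\,\bm w\,0^{m_a}\bm w\,\bm v$ and
$\bm x'=\bm u'\bm w\,1^{m_a}\bm w\,\bm v'$ have the same length, and
$|\bm u|=|\bm u'|+a$. Then $\bm x,\bm x'$ satisfy $\bm m$.
\end{lem}
\begin{IEEEproof}
Suppose that $b\leq\ell$ deletions from each sequence leave fewer than
$m_b$ mismatches. Pair the surviving positions in order. Paired
positions differ by at most $b$.

Fix a copy of $\bm w$ in $\bm x$, and consider its factors $0^R1^R$
other than the first and the last. At most $b$ of them contain a deleted
position, and fewer than $m_0$ contain a mismatch. At most $b$ others
are paired with nonconsecutive positions of $\bm x'$. Since
$M-2=2\ell+m_0$, some factor, starting at a position $p$, is paired with
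a substring $0^R1^R$ of $\bm x'$, starting at a position $p'$. The
corresponding factor of $\bm x'$ starts at $p-a$, and
$|p'-(p-a)|\leq2\ell<2R$. So the substring lies inside that copy of
$\bm w$, where occurrences of $0^R1^R$ are $2R$ apart. Hence $p'=p-a$.

We thus obtain paired positions $(p_1,p_1-a)$ in the first copy of
$\bm w$ and $(p_2,p_2-a)$ in the second. At least $a$ deletions of
$\bm x$ precede $p_1$. So $b\geq a$, and the substrings $x_{[p_1,p_2]}$
and $x'_{[p_1-a,p_2-a]}$ lose the same number of symbols, at most $b-a$.
The second substring has $m_a$ more ones than the first. Therefore at
least $m_a-(b-a)\geq m_b$ mismatches remain, a contradiction.
\end{IEEEproof}

\begin{lem}\label{lem-low}
Let $a\in A$, and let $f,G\geq0$ be integers with
$G\leq2\lfloor a/2\rfloor$ and $2f+G+m_a\leq2s$. For a sufficiently
large constant $\Lambda_0$ and all $\Lambda_0\leq\Lambda\leq n$, we have
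$N_\Lambda(n,\bm m)=\Omega(n^{t-a+f}\Lambda^G)$.
\end{lem}
\begin{IEEEproof}
Put $k=\lfloor a/2\rfloor$, $\mu=m_a$ and
$\alpha=\lfloor\Lambda/8\rfloor$. Let
\begin{align*}
\bm x&=\bm u\,(01)^{\alpha+k}\,0^{a-2k}\,\bm w\,0^\mu\,\bm w\,(01)^\alpha,\\
\bm x'&=\bm u\,(01)^\alpha\,\bm w\,1^\mu\,\bm w\,0^{a-2k}\,(01)^{\alpha+k},
\end{align*}
where $\bm u$ is the prefix of $0^R1^R0^R1^R\cdots$ that makes the
length $n$. Then $|\bm u|\geq n/2-O(1)$, and the pair satisfies $\bm m$
by Lemma~\ref{lem-marker}.

Any $2R$ consecutive symbols of $\bm u$ or of $\bm w$ include both $0$
and $1$, as well as $R>t$ consecutive equal symbols. They cannot lie in
a substring with a period in $[t]$. Every such substring of $\bm x$ or
$\bm x'$ therefore has length at most $4R+2\alpha+a+\mu\leq\Lambda$, so
both sequences are $\Lambda$-limited.

Consider the sequences
\[
\tilde{\bm u}\;\bm y\;\bm w\;1^{\lceil\mu/2\rceil}
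0^{\lfloor\mu/2\rfloor}\;\bm w\;\bm y',
\]
where $\tilde{\bm u}\in\B_{t-a,f}(\bm u)$, and $\bm y$ and $\bm y'$ are
obtained from $(01)^\alpha$ by $\lceil G/2\rceil\leq k$ and
$\lfloor G/2\rfloor$ flips, respectively. By Observation~2, each of them
arises from $\bm x$ by $t$ deletions and at most
$f+\lceil\mu/2\rceil+\lfloor G/2\rfloor$ substitutions. It also arises
from $\bm x'$ by $t$ deletions and at most
$f+\lfloor\mu/2\rfloor+\lceil G/2\rceil$ substitutions. Both numbers are
at most $f+\lceil(\mu+G)/2\rceil\leq s$, so these are common reads.

There are $\Omega(\Lambda^G)$ choices of $(\bm y,\bm y')$. There are
$\Omega(n^{t-a+f})$ choices of $\tilde{\bm u}$: shorten $t-a$ different
runs in the first half of $\bm u$ by one symbol each, and substitute $f$
symbols in the second half. The results are distinct because $R\geq2$.
\end{IEEEproof}

\subsection{The order of the intersection size}

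\begin{IEEEproof}[Proof of Theorem~\ref{thm-order}]
Apply Lemma~\ref{lem-up} with $\Lambda=n$. By \eqref{eq-global}, every
nonempty product has $f+G\leq2s-\mu$ and
$2(f+G)\leq2s-\mu+2\lfloor a/2\rfloor$. Hence
\begin{equation}\label{eq-psi}
t-a+f+G\leq\psi(a,\mu).
\end{equation}
Let $b=\min\{a,\ell\}$. Then $m_b=m_a\leq\mu\leq2s$, so $b\in A$. In
particular, there is no nonempty product if $A=\emptyset$. Since $\psi$
is nonincreasing in both arguments, $\psi(a,\mu)\leq\psi(b,m_b)\leq e$.
There are $O(1)$ products, so $N(n,\bm m)=O(n^e)$.

Conversely, for $a\in A$, apply Lemma~\ref{lem-low} with $\Lambda=n$,
$G=\min\{2\lfloor a/2\rfloor,2s-m_a\}$ and
$f=\lfloor(2s-m_a-G)/2\rfloor$. Then $t-a+f+G$ equals one of the two
terms in the definition of $\psi(a,m_a)$. So $N(n,\bm m)=\Omega(n^e)$.

Finally, $a+m_a\geq\ell$ for all $a$, which gives
$\psi(a,m_a)\leq\psi(\ell,0)$. If $\ell\leq t$, then $\ell\in A$, and so
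$e=\psi(\ell,0)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-lim}]
The lower bound is Lemma~\ref{lem-low} with $f=s-\lceil m_a/2\rceil$ and
$G=\epsilon_a$. For the upper bound, consider a nonempty product. We use
$\Lambda^2\leq n$ and $2f+G\leq2s-m_a$. If $G$ or $m_a$ is even, then
\[
n^f\Lambda^G\leq n^{f+G/2}\leq n^{s-\lceil m_a/2\rceil}.
\]
If both are odd, then $a\geq2$ by \eqref{eq-global}, so $\epsilon_a=1$
and
\[
n^f\Lambda^G\leq n^{f+(G-1)/2}\Lambda\leq
n^{s-\lceil m_a/2\rceil}\Lambda.
\]
By Lemma~\ref{lem-up}, the product has size
$O(n^{t+s-a-\lceil m_a/2\rceil}\Lambda^{\epsilon_a})$. If $a\leq\ell$,
then $a\in A$. If $a>\ell$, this bound is smaller than the term for
$\ell\in A$.
\end{IEEEproof}

\section{Intersection of error balls of sequences with Levenshtein
distance at least $2k$}

In this section, $\ell=2k\leq t$ and $s\geq k$, so that $e=t+s-k$. Let
$\bm x,\bm x'$ satisfy $\bm m$, and consider the nonempty products of
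Section III-A with $\Lambda=n$. We call a product \emph{leading} if
$t-a+f+G=e$ and, in each piece with $g_i+g'_i>0$, both sequences have
length at least $2$. Every other product has size $O(n^{e-1})$. Indeed,
a piece that violates the second condition has $|E(I_i)|\leq q$, whereas
it contributes a factor of at least $n$ to the bound of
Lemma~\ref{lem-up}.

For a leading product, \eqref{eq-psi} gives
$\lceil a/2\rceil+\lceil\mu/2\rceil\leq k$. Since also
$\mu\geq m_a\geq2k-a$, we conclude that
\begin{equation}\label{eq-lead}
a\text{ is even},\qquad \mu=m_a=2k-a.
\end{equation}

A \emph{block} of a sequence is a maximal interval of at least two
positions on which the sequence has period $2$. Any two adjacent
positions lie together in exactly one block, and consecutive blocks
share exactly one position. The upper bounds in Theorem~\ref{thm-coef}
rest on the following claims, which are proved in Appendix~A.

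\textbf{Claim 1}: Consider a leading product with $a=2k$.
\begin{enumerate}
\item[1)] Every piece is periodic. Either $\bm y_i=\bm y'_i$ and
$\sigma_i=\sigma'_i$, or both sequences are alternating and, for some
$\lambda_i\geq1$, the longer one has $2\lambda_i$ more symbols and is
allowed $\lambda_i$ fewer substitutions.
\item[2)] Let $\bm z_i$ be the shorter sequence of $I_i$, and let
$\bm z=\bm z_1\cdots\bm z_r$. Then $\bm x$ and $\bm x'$ are obtained
from $\bm z$ by lengthening the blocks in two disjoint families
$\mathcal P$ and $\mathcal Q$, respectively, each consisting of at most
$k$ alternating blocks. Moreover, $\bm z$, $\mathcal P$ and $\mathcal Q$
depend only on $\bm x$ and $\bm x'$.
\end{enumerate}

\textbf{Claim 2}: The union of the leading products with $a=2k$ has size
at most $\gamma_kn^e+O(n^{e-1})$.

\textbf{Claim 3}: Suppose $\bm m=(2,1,0)$. The union of the leading
products with $a=0$ has size at most $\gamma^*n^e+O(n^{e-1})$. If $q=2$,
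a pair cannot have both a leading product with $a=0$ and one with $a=2$.

The lower bounds come from the following lemma.

\begin{lem}\label{lem-sharp}
Suppose $\bm x=\bm u(01)^{\alpha+k}\bm v(01)^\alpha$ and
$\bm x'=\bm u(01)^\alpha\bm v(01)^{\alpha+k}$ have length $n$, and
$|\bm v|=O(1)$. Then
\[
|\B_{t,s}(\bm x,\bm x')|\geq\gamma_kn^e-O\big((|\bm u|+1)n^{e-1}\big).
\]
\end{lem}
\begin{IEEEproof}
Let $\bm z=\bm u(01)^\alpha\bm v(01)^\alpha$. Consider the sparse
patterns on the two copies of $(01)^\alpha$ that have $t-2k$ deletions
and $s+k$ substitutions, including at least $k$ flips in each copy. By
Observation~3, their outputs are distinct. Each output lies in
$\B_{t,s}(\bm x)$: by Observation~2, $2k$ deletions from $\bm x$ produce
$\bm z$ with $k$ of the flips in the first copy, after which $t-2k$
deletions and $s$ substitutions remain. By symmetry, it also lies in
$\B_{t,s}(\bm x')$.

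The number of these patterns with $i$ flips in the first copy and $j$
flips in the second is
\[
\frac{(4\alpha)^{t-2k}}{(t-2k)!}\cdot\frac{(2\alpha)^{i+j}}{i!\,j!}
\cdot\frac{(4\alpha(q-2))^{s+k-i-j}}{(s+k-i-j)!}+O(n^{e-1}).
\]
Summing over $i,j\geq k$ gives $\gamma_k(4\alpha)^e+O(n^{e-1})$, and
$4\alpha=n-|\bm u|-O(1)$.
\end{IEEEproof}

\subsection{For the case that $m_{\ell-2}\geq3$}

Here $m_a>2k-a$ for every $a\leq2k-2$. By \eqref{eq-lead}, every leading
product has $a=2k$, so Claim~2 gives
$N(n,\bm m)\leq\gamma_kn^e+O(n^{e-1})$. For the reverse inequality, use
Lemma~\ref{lem-sharp} with $\bm v=\bm w\bm w$ and $|\bm u|\leq3$. This
pair satisfies $\bm m$ by Lemma~\ref{lem-marker} with $a=\ell$. This
proves 1) of Theorem~\ref{thm-coef}.

\begin{IEEEproof}[Proof of Corollary~\ref{cor-lev}]
Distinct codewords of $\mathscr L_c$ satisfy $(3,1,0)$. For $q=2$,
\eqref{eq-gamma} gives $\gamma_1=(1-2^{-s})/((t-2)!\,(s+1)!)$. So the
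two upper bounds follow from 1) of Theorem~\ref{thm-coef} and from
Theorem~\ref{thm-lim}.

For the lower bound, take the pair of Lemma~\ref{lem-sharp} with $k=1$,
$\bm v=\bm w\bm w$ and $2\sqrt n\leq|\bm u|\leq2\sqrt n+4$. In passing
from $\bm x$ to $\bm x'$, the $|\bm v|/2$ ones of $\bm v$ move two
places to the left, and a single one moves $|\bm v|$ places to the
right. Hence $\sum_iix_i=\sum_iix'_i$. As $\bm u$ ranges over the binary
sequences of the chosen length, $\sum_iiu_i$ takes every value from $0$
to $|\bm u|(|\bm u|+1)/2\geq2n$. So we can choose $\bm u$ such that the
distinct sequences $\bm x$ and $\bm x'$ both belong to $\mathscr L_c$.
\end{IEEEproof}

\subsection{For the case that $\bm m=(2,1,0)$}

By \eqref{eq-lead}, every leading product has $a\in\{0,2\}$. Claims 2
and 3 give the upper bounds in 2) of Theorem~\ref{thm-coef}. We show
that they are attained.

Case 1: $q=2$. The coefficient $\gamma_1$ is attained by the pair of
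Section IV-A for the profile $(3,1,0)$. For $\gamma^*$, take
$\bm x=00\bm y$ and $\bm x'=11\bm y$ with $\bm y$ alternating. Their
numbers of ones differ by $2$, so they satisfy $\bm m$. Their common
reads include $\{01,10\}\,\B_{t,s-1}(\bm y)$, which has size
$\gamma^*n^e+O(n^{e-1})$ by Observation~3.

Case 2: $q\geq3$. Take the pair of Lemma~\ref{lem-sharp} with $k=1$,
$\bm v=21$ and $|\bm u|\leq3$. The two sequences differ only in a
substring that reads $012$ in $\bm x$ and $210$ in $\bm x'$. If one
deletion from each made them equal, the interval spanned by the two
deleted positions would contain this substring. This would force $12=21$
or $01=10$. So the pair satisfies $\bm m$.

The proof of Lemma~\ref{lem-sharp} gives $\gamma_1n^e+O(n^{e-1})$ common
reads from $\bm u(01)^\alpha21(01)^\alpha$. In addition,
\[
\bm u(01)^\alpha\,0101\,(01)^\alpha\qquad\text{and}\qquad
\bm u(01)^\alpha\,2121\,(01)^\alpha
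\]
are at Hamming distance $1$ from both $\bm x$ and $\bm x'$. From each of
them, sparse patterns with $t$ deletions and $s-1$ substitutions on the
two copies of $(01)^\alpha$ give $\frac12\gamma^*n^e+O(n^{e-1})$ common
reads. Put $p=|\bm u|+2\alpha$. In all three families, discard the
$O(n^{e-1})$ patterns with an error in $[p+1-t,p+4+t]$. The remaining
reads contain the symbol $2$ in positions $[p+1-t,p+4]$ exactly once,
never and twice, respectively. So the three families are disjoint, and
the coefficient $\gamma_1+\gamma^*$ is attained. This completes the
proof of Theorem~\ref{thm-coef}.

\appendices
\section{Proof of Claims 1--3}

\subsection{Proof of Claim 1}

1) We have $\mu=0$ and $f+G=s+k$. By \eqref{eq-global},
$2s+2k=2(f+G)\leq2s+G\leq2s+2k$. So $G=2k$ and $f=s-k$, and all
inequalities in \eqref{eq-local} are equalities. A short piece would
then have weight $0$. Since $E(I_i)\neq\emptyset$, its sequences would
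be equal and it would be periodic. So there is no short piece.

If $\tau_i=\tau'_i$, then $\bm y_i=\bm y'_i$, and
$2f_i=\sigma_i+\sigma'_i$ gives $\sigma_i=\sigma'_i$. If
$\delta=\tau_i-\tau'_i>0$, then $g_i=\delta/2>0$. By the definition of
$g$ in Lemma~\ref{lem-per}, this forces $\pi=2$ and
$\sigma'_i>f_i=\sigma_i$. Equality in \eqref{eq-local} now gives
$\sigma'_i=\sigma_i+g_i$, so we may take $\lambda_i=g_i$. Both sequences
are alternating because they have length at least $2$. The case
$\tau_i<\tau'_i$ is symmetric. Note that the numbers $\lambda_i$ sum to
$k$ over the pieces with $\tau_i>\tau'_i$, and also over those with
$\tau_i<\tau'_i$.

2) We use the difference sequence with which Jain \emph{et al.}
\cite{Jain17} studied tandem duplications. A sequence $\bm z$ of length
at least $2$ is determined by three items: its first two symbols, the
ordered list of the nonzero differences $z_{j+2}-z_j\bmod q$, and the
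vector $\rho(\bm z)$ of its block lengths. Lengthening an alternating
substring by two symbols inserts two zeros into the difference sequence.
It leaves the first two items unchanged and adds $2$ to the length of
the block containing that substring.

By 1), the sequences $\bm x$, $\bm x'$ and $\bm z$ therefore agree in
the first two items, and
\[
\rho(\bm x)=\rho(\bm z)+2\kappa,\qquad
\rho(\bm x')=\rho(\bm z)+2\kappa',
\]
where $\kappa$ and $\kappa'$ are nonnegative integer vectors with sum
$k$, supported on alternating blocks. Suppose a block belonged to both
supports. Lengthening it by two symbols in $\bm z$ would give a common
subsequence of $\bm x$ and $\bm x'$ of length $n-2k+2$, contrary to
$d_{2k-2}(\bm x,\bm x')>0$. So the supports $\mathcal P$ and
$\mathcal Q$ are disjoint, and $\rho(\bm z)$ is the coordinatewise
minimum of $\rho(\bm x)$ and $\rho(\bm x')$. Hence $\bm x$ and $\bm x'$
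determine $\bm z$, $\mathcal P$ and $\mathcal Q$.

\subsection{Proof of Claim 2}

We may assume that there is such a product. Let $\bm z$, $\mathcal P$
and $\mathcal Q$ be as in Claim~1; they are the same for all these
products. Fix one product and a read $\bm v=\bm v_1\cdots\bm v_r$ in it.
The numbers of deletions and substitutions allowed to the sequences
$\bm z_i$ sum to $t-2k$ and $s+k$, respectively. Since
$|\B_{t-2k,s+k-1}(\bm z)|=O(n^{e-1})$, we may assume that $\bm v$ lies
outside this ball. Then each $\bm v_i$ differs from a subsequence of
$\bm z_i$ in exactly the allowed number of positions.

Suppose $\tau_i>\tau'_i$, so that this number is $\sigma_i+\lambda_i$.
Since $\bm v_i\in\B_{\tau_i,\sigma_i}(\bm y_i)$, at most $\sigma_i$
symbols of $\bm v_i$ lie outside the two-letter alphabet of $\bm y_i$.
So at least $\lambda_i$ of the substitutions are flips. The case
$\tau_i<\tau'_i$ is symmetric. Thus $\bm v$ arises from $\bm z$ by
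$t-2k$ deletions and $s+k$ substitutions, which include at least $k$
flips in the blocks of $\mathcal P$ and at least $k$ flips in the blocks
of $\mathcal Q$.

Only $O(n^{e-1})$ reads involve a substitution at an endpoint of one of
these blocks, and we discard them. Let $P$ and $Q$ be the unions of the
interiors of the blocks in $\mathcal P$ and $\mathcal Q$, respectively.
These sets are disjoint. Put $\theta=|P|/n$. There are at most $(q-1)n$
single substitutions of $\bm z$. Of these, $\theta n$ are flips in $P$
and at most $(1-\theta)n$ are flips in $Q$. The number of admissible
sets of $s+k$ substitutions can only grow if we enlarge the ground set
to size $(q-1)n$ and the second class to size $(1-\theta)n$. So the
number of remaining reads is at most
\[
\frac{n^e}{(t-2k)!}\sum_{h=2k}^{s+k}
\frac{(q-2)^{s+k-h}}{h!\,(s+k-h)!}\,\varphi_h(\theta),\qquad
\varphi_h(\theta)=\sum_{i=k}^{h-k}\binom hi\theta^i(1-\theta)^{h-i}.
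\]
The derivative of $\varphi_h$ telescopes to
\[
\varphi'_h(\theta)=h\binom{h-1}{k-1}\big(\theta(1-\theta)\big)^{k-1}
\big[(1-\theta)^{h-2k+1}-\theta^{h-2k+1}\big].
\]
Hence each $\varphi_h$ is largest at $\theta=1/2$, where the bound
equals $\gamma_kn^e$.

\subsection{Proof of Claim 3}

Consider a leading product with $a=0$. Then $\mu=2$, $G=0$ and $f=s-1$,
so the last inequality in \eqref{eq-local} is an equality for each
piece. The proof of Lemma~\ref{lem-up} gives
$2=m_0\leq\dH(\bm x,\bm x')\leq\mu=2$. Each periodic piece has
$\bm y_i=\bm y'_i$ and $\sigma_i=\sigma'_i$. Each short piece has
$\tau_i=\tau'_i=0$, consists of two different symbols, and has
$\sigma_i+\sigma'_i\geq1$. So there are exactly two short pieces. As
$\mu=2$ and $\sum\sigma_i=\sum\sigma'_i$, one of them has
$(\sigma_i,\sigma'_i)=(1,0)$ and the other has $(0,1)$. The product is
therefore contained in $\B_{t,s-1}(\bm y)$, where $\bm y$ is one of the
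two sequences at Hamming distance $1$ from both $\bm x$ and $\bm x'$.
These two balls have total size at most $\gamma^*n^e+O(n^{e-1})$.

Now let $q=2$, and suppose that there is also a leading product with
$a=2$. By Claim~1, exactly two of its pieces consist of unequal
sequences. Let $\bm v$ be the substring of $\bm z$ that runs from the
start of the first of these pieces to the end of the second. After
exchanging $\bm x$ and $\bm x'$ if necessary,
\[
\bm x=\bm u\,b\bar b\,\bm v\,\bm u',\qquad
\bm x'=\bm u\,\bm v\,b'\bar b'\,\bm u',
\]
where $\bm v$ begins with $b\bar b$ and ends with $b'\bar b'$. Hence
$2=\dH(\bm x,\bm x')=|\{j:v_j\neq v_{j+2}\}|$. In other words, the
sequence $(v_j+v_{j+1}\bmod2)_j$, which begins and ends with $1$,
changes its value exactly twice. So $\bm v=\bm y\,c^h\,\bm y'$, where
$h\geq2$ and both $\bm yc$ and $c\bm y'$ are alternating. It follows
that
\[
\bm x=\bm u\,\bm y\,c\,\bar c\,c^h\,\bm y'\bm u',\qquad
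\bm x'=\bm u\,\bm y\,c^h\,\bar c\,c\,\bm y'\bm u'.
\]
Deleting the displayed $\bar c$ from each makes the two sequences equal.
This contradicts $d_1(\bm x,\bm x')\geq1$.

\end{document}
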